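\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_{\mathrm{pl}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lec}{\leq_{\mathrm{c}}}
\newcommand{\gec}{\geq_{\mathrm{c}}}

\begin{document}

\begin{center}
\large\textbf{Semidefinite Newton methods with dimension-free error exist up to order four and no further}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} The $d$\textsuperscript{th}-order Newton method of Ahmadi, Chaudhry, and Zhang minimizes a model of the objective by a semidefinite program (SDP) of size polynomial in the dimension $n$. Unlike for Newton's method, its known error bound contains a constant that may grow with $n$. We prove that an SDP model of polynomial size can achieve order $d$ with a dimension-free constant if and only if $d\leq4$. The reason is a sharp transition between quartics and quintics. Every quartic $p$ with $\nabla^2p\succeq11\rho^2\|\nabla^4p\|I$ on a ball of radius $\rho$ has an \emph{exact} semidefinite representation of size $O(n^2)$ on that ball, whether or not it is SOS-convex. This gives an unregularized fourth-order method for problems with SOS-convex constraints. It solves one SDP per iteration and satisfies $\|x^+-x^*\|\leq\frac{L}{12\mu}\|x-x^*\|^4$. In contrast, there are small quintic perturbations of $\|x\|^2$ that cannot even be approximated by an SDP of size less than $\exp(n^{c})$. For every $d\geq5$, an SDP model must therefore have size $\exp(n^{\Omega(1)})$ or error constant $n^{\Omega(1)}$ in the worst case.

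\section{Introduction}

The local error bound for Newton's method does not involve the dimension. If $f:\R^n\to\R$ is $\mu$-strongly convex with an $L$-Lipschitz Hessian and minimizer $x^*$, then a step from $x$ to $x^+$ satisfies $\|x^+-x^*\|\leq\frac{L}{2\mu}\|x-x^*\|^2$.

Ahmadi, Chaudhry, and Zhang \cite{ACZ} obtained any order $d$ by semidefinite programming. They add a term $t(x)\|y-x\|^{d'}$ of even degree $d'>d$ to the Taylor expansion, with $t(x)$ just large enough to make the sum SOS-convex. The sum is then minimized by an SDP of polynomial size. Ter Voert and de Klerk \cite{VK} extended the method to SOS-convex constraints and began the study of its worst-case performance, in one variable. In $n$ variables, their error bound \cite[Theorem~5.6]{VK} contains the maximum of $t$ near $x^*$. This number measures the cost of an algebraic certificate of convexity, and it need not be controlled by the norms of the derivatives of $f$.

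We ask whether this cost can be avoided by \emph{any} model that an SDP of polynomial size can represent. It can for $d\leq4$, where the unregularized Taylor expansion is itself such a model. It cannot for $d\geq5$, even if the SDP depends on $f$ in an arbitrary way.

\subsection{Previous research}

Ahmadi and Zhang \cite{AZ} found local minimizers of cubics by SDP, and Silina and Zhang \cite{SZ} derived an unregularized third-order method (see also \cite{Zhang}). Local minimization of general quartics is NP-hard, which has been regarded as an obstacle to extending this method (see \cite[Section~1.1]{VK}). SOS-convex polynomials of fixed degree have semidefinite representations of polynomial size \cite{HN,Lasserre}. Helton and Nie \cite{HN} also obtained representations from strict curvature, but without a polynomial bound on the size. Cartis and Zhu \cite{ZC,CZ} studied when regularization makes the sum-of-squares (SOS) relaxation exact. To our knowledge, no representation of polynomial size was known for quartics under a dimension-free condition on the operator norms of the derivatives.

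Nesterov \cite{Nesterov} showed that a dimension-free regularization makes the Taylor expansion of a convex function convex. Slot, Steurer, and Wiedmer \cite{SSW} showed that convex polynomials can be minimized in polynomial time. Our lower bound is thus a limitation of semidefinite programming, not of polynomial-time computation.

Lower bounds on the size of SDPs rest on the factorization theorem of Gouveia, Parrilo, and Thomas \cite{GPT}. Lee, Raghavendra, and Steurer \cite{LRS} proved superpolynomial bounds by replacing the factors with squares of low degree. Exponential bounds are now known for matching \cite{OpenAI} and for approximating constraint satisfaction problems \cite{KL}; see also \cite{BI}. These results concern combinatorial problems, whereas our convex set is the epigraph of a single well-conditioned polynomial.

We borrow several tools. Theorem~\ref{thm:smoothing} is a Gaussian counterpart of the smoothing theorem on the cube in \cite[Theorem~3.4]{BI}, and its proof follows a similar plan. Deriving SOS lower bounds from a planted distribution is the idea of \cite{BHKKMP,HKPRSS}, and our low-degree computation is of the type used in \cite{BKW}. Shifted distance matrices were studied by Hrube\v{s} \cite{Hrubes} for linear programs.

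\subsection{Outline and contributions}

Section~2 contains prerequisites. In Section~3, we construct the exact representation of quartics (Theorem~\ref{thm:quartic}). It uses an exchange identity for $O(\log n)$ Krylov vectors of the quartic tensor. In Section~4, we deduce the fourth-order method (Theorem~\ref{thm:newton}).

In Section~5, we prove the smoothing theorem. In Section~6, we show that the distance between the graphs of a random quartic map and its negative has no small semidefinite certificate (Theorem~\ref{thm:kernel}). In Section~7, we deduce the lower bound for quintics (Theorem~\ref{thm:quintic}) and the threshold at order four (Theorem~\ref{thm:threshold}). Section~8 discusses the scope of the results.

\section{Prerequisites}

\subsection{Tensors and Taylor expansions}

The norm $\|Q\|$ of a tensor is the maximum of $|Q[v_1,\dots,v_k]|$ over unit vectors. We write $\|\cdot\|_F$ for the Frobenius norm, $B[x,\rho]$ for a closed ball, and $\cS^r_+\subset\cS^r$ for the positive semidefinite $r\times r$ matrices. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. If $\nabla^df$ is $L$-Lipschitz, then the $d$\textsuperscript{th}-order Taylor expansion $T_{x,d}$ of $f$ at $x$ satisfies
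\begin{equation}\label{eq:taylor}
\|\nabla^kf(y)-\nabla^kT_{x,d}(y)\|\leq\frac{L}{(d-k+1)!}\|y-x\|^{d-k+1},\qquad 0\leq k\leq d.
\end{equation}

\subsection{Semidefinite representations}

\begin{definition}
A set $\mathcal K\subseteq\R^N$ has a \emph{semidefinite representation of size $r$} if
$$\mathcal K=\{z:(z,X)\in\mathcal A\text{ for some }X\in\cS^r_+\}$$
for an affine subspace $\mathcal A\subseteq\R^N\times\cS^r$. A function $\psi$ has one if $\psi(z)=\inf\{t:(z,t)\in\mathcal K\}$ for such a set $\mathcal K$. A kernel $S(x,y)$ has a \emph{factorization of size $r$} if $S(x,y)=\ip{A(x)}{B(y)}$ with $A(x),B(y)\in\cS^r_+$.
\end{definition}

Sizes add when sets are intersected or kernels are summed. A Euclidean norm inequality in $\R^N$ has size $N+1$.

\begin{lemma}[see \cite{GPT}]\label{lem:gpt}
If $\mathcal K\neq\emptyset$ has a semidefinite representation of size $r$, then the kernel $(l,z)\mapsto l(z)$ has a factorization of size $r+1$. Here $z\in\mathcal K$, and $l$ ranges over the affine functions that are nonnegative on $\mathcal K$.
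\end{lemma}

\begin{proof}
After restricting to the smallest face of $\cS^r_+$ containing all feasible $X$, Slater's condition holds. Conic duality gives $A_l\succeq0$ such that $l(z)=\inf_{\mathcal K}l+\ip{A_l}{X}$ for all feasible $(z,X)$. Fix one such $X$ for each $z$.
\end{proof}

\subsection{Gaussian analysis}

Unless stated otherwise, $\E$ and $\|\cdot\|_q$ refer to independent standard Gaussian variables, with the Frobenius norm used for matrix-valued functions. The orthonormal Hermite polynomials are denoted by $h_\alpha$. With $c_t:=1-e^{-2t}$, the Ornstein--Uhlenbeck semigroup is
$$P_tU(x):=\E_\xi\,U(e^{-t}x+\sqrt{c_t}\,\xi).$$
It is a contraction on every $L^q$ and satisfies $P_th_\alpha=e^{-t|\alpha|}h_\alpha$. A polynomial $g$ of degree at most $k$ satisfies
\begin{equation}\label{eq:hyper}
\|g\|_q\leq(q-1)^{k/2}\|g\|_2\quad(q\geq2),\qquad\|g\|_2\leq e^k\|g\|_1;
\end{equation}
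see \cite[Theorems~9.21 and~9.22, Section~11.1]{OD}.

\section{Exact semidefinite representation of quartics}

Let $Q$ be a symmetric tensor of order four on $\R^n$ with $\|Q\|\leq\theta:=\frac1{20}$, and let $m:=\lceil\log n\rceil+1$. For $x,y\in B[0,1]$, define
$$H(x):=Q[x,x,\cdot,\cdot],\quad a_k(x):=H(x)^kx,\quad e_k:=a_k(y)-a_k(x),\quad u_k:=\|e_k\|^2.$$
Thus $e_0=y-x$ and $\|a_k(x)\|\leq\theta^k$. The vector
$$\varphi(x):=(1,\;x\otimes x,\;a_0(x),\dots,a_{m+1}(x))$$
has length $O(n^2)$. We call a kernel on $B[0,1]\times B[0,1]$ \emph{certified} if it has the form
\begin{equation}\label{eq:cert}
\ip{A(x)\varphi(y)}{\varphi(y)}+\ip{B(y)\varphi(x)}{\varphi(x)},\qquad A(x),B(y)\succeq0.
\end{equation}
The matrices $A(x)$ and $B(y)$ only have to be positive semidefinite. No algebraic proof of this is required, which is how we avoid SOS-convexity.

Certified kernels form a convex cone, and we write $S\lec S'$ if $S'-S$ is certified. Let $v$ be the concatenation of $e_0,\dots,e_{m+1}$, $(x+y)\otimes e_0$, and $e_0\otimes e_0$. It is linear in $\varphi(y)$ for fixed $x$, and linear in $\varphi(x)$ for fixed $y$. Hence, \emph{a positive semidefinite quadratic form in $v$ is certified if its coefficients depend only on $x$ or only on $y$}.

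We need a certified Lipschitz bound for the cubic map $a_1$. A direct estimate loses a factor $n$.

\begin{lemma}\label{lem:crude}
For $0\leq k\leq m+1$, we have $u_k\lec4n\,100^{-k}u_0$.
\end{lemma}

\begin{proof}
Let $k\leq m$. Since $H(y)-H(x)=Q[x+y,e_0,\cdot,\cdot]$, we have $e_{k+1}=H(y)e_k+w$, where $w:=Q[x+y,e_0,a_k(x),\cdot]$. Therefore,
$$u_{k+1}=2\|H(y)e_k\|^2+2\|w\|^2-\|2H(y)e_k-e_{k+1}\|^2\lec2\theta^2u_k+2\|w\|^2.$$
The vector $w$ is the image of $(x+y)\otimes e_0$ under a linear map that depends only on $x$. This map consists of $n$ blocks of norm at most $\theta^{k+1}$, so $\|w\|^2\lec n\theta^{2k+2}\|x+y\|^2u_0$. Moreover,
$$(4-\|x+y\|^2)u_0=2(1-\|x\|^2)u_0+2(1-\|y\|^2)u_0+\|e_0\otimes e_0\|^2$$
is certified. Hence $u_{k+1}\lec2\theta^2u_k+8n\theta^{2k+2}u_0$, and induction gives $u_k\lec4n(4\theta^2)^ku_0$.
\end{proof}

The factor $n$ is harmless at $k=m+1$. To transfer the bound back to $k=1$, we show that the sequence $u_k$ is almost convex.

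\begin{lemma}\label{lem:exchange}
For $1\leq k\leq m$,
$$2u_k-u_{k-1}-u_{k+1}\lec2\theta^k(u_0+u_k)+2\theta^{k+1}(u_0+u_{k-1}).$$
\end{lemma}

\begin{proof}
Let $W:=a_{k-1}(x)\otimes a_k(y)-a_{k-1}(y)\otimes a_k(x)$. Expanding, and using the symmetry of $H(x)$ and $H(y)$, gives
$$\ip{e_k}{e_k}-\ip{e_{k-1}}{e_{k+1}}=\ip{H(y)-H(x)}{W}=\sum_{z=x,y}\ip{Q[z,e_0,\cdot,\cdot]}{W}.$$
The key observation is that $W=a_{k-1}(z)\otimes e_k-e_{k-1}\otimes a_k(z)$ both for $z=x$ and for $z=y$. We obtain the exchange identity
\begin{equation}\label{eq:exchange}
u_k-\ip{e_{k-1}}{e_{k+1}}=\sum_{z=x,y}\Big(Q[z,a_{k-1}(z),e_0,e_k]-Q[z,a_k(z),e_0,e_{k-1}]\Big).
\end{equation}
For each $z$, the two terms are bilinear forms in $(e_0,e_k)$ and $(e_0,e_{k-1})$. Their coefficients depend only on $z$, and their norms are at most $\theta^k$ and $\theta^{k+1}$. So the right-hand side is $\lec\theta^k(u_0+u_k)+\theta^{k+1}(u_0+u_{k-1})$. Finally, $2\ip{e_{k-1}}{e_{k+1}}\lec u_{k-1}+u_{k+1}$.
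\end{proof}

\begin{lemma}\label{lem:lipschitz}
We have $u_1\lec8u_0$.
\end{lemma}

\begin{proof}
Let $w_k:=1-2^{-k}$, so that $w_0=0$ and $2w_k-w_{k-1}-w_{k+1}=2^{-k-1}$. Multiply Lemma~\ref{lem:exchange} by $w_k$ and sum over $1\leq k\leq m$. Since each $u_k$ is certified and $\theta=\frac1{20}$, this gives
$$\sum_{k=1}^m2^{-k-1}u_k-\frac12u_0-u_{m+1}\lec\frac18u_0+\sum_{k=1}^m2^{-k-2}u_k.$$
Hence $\frac18u_1\lec\frac58u_0+u_{m+1}$. By Lemma~\ref{lem:crude}, $u_{m+1}\lec\frac38u_0$.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:quartic}
Let $p:\R^n\to\R$ be a polynomial of degree at most four with $\|\nabla^4p\|\leq K$. Assume that $\nabla^2p\succeq11K\rho^2I$ on a closed ball of radius $\rho$. Then the epigraph of $p$ over this ball has a semidefinite representation of size $O(n^2)$. Given $p$, $K$, and the ball, a randomized algorithm constructs it with probability one in polynomially many real arithmetic operations.
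\end{theorem}

\begin{proof}
By translating and scaling, we may assume that the ball is $B[0,1]$ and that $K=0$ or $K=6\theta$. Set $Q:=\frac16\nabla^4p$ and
$$S(x,y):=p(y)-p(x)-\ip{\nabla p(x)}{y-x}.$$
We claim that
\begin{equation}\label{eq:bregman}
S(x,y)=\Big(\tfrac13\nabla^2p(x)+\tfrac16\nabla^2p(y)-\tfrac34H(x)-\tfrac34H(y)\Big)[e_0,e_0]+\tfrac12\ip{e_1}{e_0}.
\end{equation}
For the part of $p$ of degree at most three, this follows from Taylor's integral formula, because its Hessian is affine. For the quartic part $\frac14Q[y,y,y,y]$, both sides equal
$$\tfrac14\big(3Q[x,x,e_0,e_0]+2Q[x,y,e_0,e_0]+Q[y,y,e_0,e_0]\big).$$

If $K=0$, then \eqref{eq:bregman} shows directly that $S$ is certified. Otherwise $\nabla^2p\succeq\frac{33}{10}I$, and Lemma~\ref{lem:lipschitz} gives $\ip{e_1}{e_0}\gec-\frac32u_0-\frac16u_1\gec-3u_0$. Thus,
$$S\gec\Big(\tfrac{33}{20}-\tfrac3{40}-\tfrac32\Big)u_0\gec0.$$

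Write $S$ in the form \eqref{eq:cert}. Let $\mathcal A$ be the affine hull of the points
\begin{equation}\label{eq:points}
\big(y,\;p(y),\;\varphi(y)\varphi(y)^\top,\;B(y)\big),\qquad y\in B[0,1].
\end{equation}
We claim that the epigraph equals
$$\big\{(z,t):\|z\|\leq1,\ (z,t',Y,Z)\in\mathcal A\text{ for some }t'\leq t,\ Y\succeq0,\ Z\succeq0\big\}.$$
The points \eqref{eq:points} give one inclusion. For the other, fix $x$. The equality of $S$ and \eqref{eq:cert} is an affine relation satisfied by all points \eqref{eq:points}, so on $\mathcal A$ we have
$$t'-p(x)-\ip{\nabla p(x)}{z-x}=\ip{A(x)}{Y}+\ip{Z\varphi(x)}{\varphi(x)}.$$
If $Y,Z\succeq0$ and $\|z\|\leq1$, then taking $x=z$ gives $t'\geq p(z)$.

The proofs above give $B(y)$ explicitly, as a polynomial matrix that can be evaluated in polynomially many operations. A nonzero polynomial vanishes only on a null set. Hence, if the points \eqref{eq:points} lie in $\R^N$, then $N+1$ independent uniform choices of $y$ affinely span $\mathcal A$ with probability one.
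\end{proof}

\section{A fourth-order Newton method with dimension-free error}

Let $C\subseteq\R^n$ be nonempty, closed, and convex, and let $x^*$ minimize $f$ over $C$.

\begin{assumption}\label{ass}
The function $f$ is $d$ times continuously differentiable, $\nabla^2f\succeq\mu I$ on $\R^n$, and $\nabla^df$ is $L$-Lipschitz, where $\mu,L>0$.
\end{assumption}

Let $d\in\{2,3,4\}$. Given an iterate $x$ and a bound $K\geq\|\nabla^4T_{x,d}\|$, we define
\begin{equation}\label{eq:step}
\rho:=\min\Big\{\Big(\frac{(d-1)!\,\mu}{2L}\Big)^{\frac1{d-1}},\Big(\frac{\mu}{22K}\Big)^{\frac12}\Big\},\qquad x^+:=\operatorname*{argmin}_{y\in C\cap B[x,\rho]}T_{x,d}(y).
\end{equation}
The second term in $\rho$ is omitted if $K=0$.

\begin{theorem}\label{thm:newton}
Let $d\in\{2,3,4\}$ and let Assumption~\ref{ass} hold. If $\|x-x^*\|\leq\rho$, then $x^+$ exists, is unique, and satisfies
$$\|x^+-x^*\|\leq\frac{2L}{d!\,\mu}\|x-x^*\|^d.$$
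If $C$ has a semidefinite representation of size $r$, then \eqref{eq:step} is a single SDP of size $r+O(n^2)$.
\end{theorem}

\begin{proof}
Write $T:=T_{x,d}$. By \eqref{eq:taylor}, $\nabla^2T\succeq\frac\mu2I\succeq11K\rho^2I$ on $B[x,\rho]$. Theorem~\ref{thm:quartic} now gives the SDP. The feasible set is compact and contains $x^*$, so $x^+$ exists and is unique. The optimality conditions for $x^+$ and $x^*$ give
\begin{align*}
\tfrac\mu2\|x^+-x^*\|^2&\leq\ip{\nabla T(x^+)-\nabla T(x^*)}{x^+-x^*}\\
&\leq\ip{\nabla f(x^*)-\nabla T(x^*)}{x^+-x^*}.
\end{align*}
The bound follows from \eqref{eq:taylor} with $k=1$.
\end{proof}

By \cite{HN,Lasserre}, this covers the SOS-convex constraints of \cite{VK}. By Theorem~\ref{thm:quartic}, the SDP may also include quartic constraints that satisfy its hypothesis on $B[x,\rho]$.

\section{Smoothing of positive semidefinite matrix functions}

We turn to the lower bound. In this section, we show that a small amount of noise makes any bounded positive semidefinite matrix function close to a square of low degree. The first lemma uses the duality and conformal mapping argument of Eskenazis and Ivanisvili \cite{EI}.

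\begin{lemma}[cf.\ Theorem~11 in \cite{EI}]\label{lem:L4}
Let $U$ be a matrix-valued function with $\|U\|_\infty\leq1$. For all $t>0$ and $\ell\in\mathbb N$, there is a polynomial matrix $V$ of degree at most $\ell$ with $\|P_tU-V\|_4\leq(\cosh t)^{-\ell}$.
\end{lemma}

\begin{proof}
For complex $|z|\leq1$, let $U_z:=\sum_\alpha z^{|\alpha|}\E[Uh_\alpha]h_\alpha$. Then $\|U_z\|_2\leq1$, and $\|U_z\|_\infty\leq1$ for real $z$. The map $z\mapsto\log\frac{1+z}{1-z}$ sends the upper and lower half-discs to strips of width $\frac\pi2$. Complex interpolation between $L^\infty$ and $L^2$ on these strips gives $\|U_z\|_4\leq1$ on the lens
$$\Lambda:=\Big\{z:\Big|\arg\frac{1+z}{1-z}\Big|<\frac\pi4\Big\}.$$
By the Hahn--Banach theorem, it suffices to bound $\E\ip{P_tU}{g}$ when $\|g\|_{4/3}\leq1$ and $g$ is orthogonal to all polynomials of degree at most $\ell$. The function $z\mapsto\E\ip{U_z}{g}$ is analytic and bounded by $1$ on $\Lambda$, with a zero of order greater than $\ell$ at $0$. The map $z\mapsto2z/(1+z^2)$ is conformal from $\Lambda$ onto the unit disc. It fixes $0$ and sends $e^{-t}$ to $1/\cosh t$. The Schwarz lemma completes the proof.
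\end{proof}

For a matrix-valued function $R$, let $R_{\alpha,t}(x):=\E_\xi[R(e^{-t}x+\sqrt{c_t}\,\xi)h_\alpha(\xi)]$. Parseval's identity in $\xi$ gives
\begin{equation}\label{eq:parseval}
P_t(RR^\top)=\sum_\alpha R_{\alpha,t}R_{\alpha,t}^\top.
\end{equation}
In particular, $P_t$ preserves the cone of matrices $VV^\top$ with $V$ polynomial of degree at most $\ell$.

\begin{lemma}\label{lem:round}
Let $0<\tau\leq1$ and $0<\beta\leq\frac1{2r}$. Let $B:\R^N\to\cS^r$ be measurable with $\beta I\preceq B\preceq2I$. Then $P_{2\tau}B=WW^\top+B'$, where
\begin{itemize}
\item $B'\succeq0$ and $\E\tr B'\leq\frac12\E\tr B$,
\item $\|WW^\top-VV^\top\|_2\leq\beta$ for a polynomial matrix $V$ of degree $O(\tau^{-2}\log\frac1\beta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu:=\E\tr B$. For $u>0$, the function $B_u:=P_uB$ is smooth, has bounded derivatives, and has eigenvalues in $[\beta,2]$. The entropy $\mathcal E(u):=\E\tr(B_u\log B_u)$ therefore lies in $[\nu\log\beta,\nu\log2]$. Integrating by parts, and taking entries in an eigenbasis of $B_u(x)$ with eigenvalues $\lambda_a$, we obtain
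\begin{align*}
-\mathcal E'(u)&=\E\sum_{i,a,b}\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}(\partial_iB_u)_{ab}^2\\
&\geq\E\sum_{i,a,b}\frac{4(\partial_iB_u)_{ab}^2}{(\sqrt{\lambda_a}+\sqrt{\lambda_b})^2}=4\big\|\nabla B_u^{1/2}\big\|_2^2.
\end{align*}
The first quotient is read as $1/\lambda_a$ if $\lambda_a=\lambda_b$. The inequality compares the logarithmic and arithmetic means of $\sqrt{\lambda_a}$ and $\sqrt{\lambda_b}$. By the mean value theorem, there is $u\in[\tau/2,\tau]$ such that $R:=B_u^{1/2}$ satisfies $\|\nabla R\|_2^2\leq\frac{\nu}{2\tau}\log\frac2\beta$.

Let $t:=2\tau-u$ and $k:=\lceil4\log\frac2\beta\rceil$. Let $W$ be the block row $(R_{\alpha,t})_{|\alpha|\leq k}$, and let $B'$ be the sum of the terms with $|\alpha|>k$ in \eqref{eq:parseval}. Parseval's identity for the gradient in $\xi$ gives
$$k\,\E\tr B'\leq\sum_\alpha|\alpha|\,\|R_{\alpha,t}\|_2^2=c_t\|\nabla R\|_2^2\leq2\nu\log\tfrac2\beta,$$
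since $c_t\leq4\tau$. This proves the first claim.

Integration by parts gives $R_{\alpha,t}=(c_t^{|\alpha|}/\alpha!)^{1/2}P_t\partial^\alpha R$. Hence $W=P_{t/2}U$, where $U$ has the blocks $(c_t/c_{t/2})^{|\alpha|/2}R_{\alpha,t/2}$. Since $c_t\leq2c_{t/2}$, identity \eqref{eq:parseval} shows that $\|U\|_\infty^2\leq2^{k+1}r$ and $\|W\|_\infty^2\leq2r$. Lemma~\ref{lem:L4} provides $V$ of the stated degree with $\|W-V\|_4\leq\beta/(4\sqrt r)$. Then
$$\|WW^\top-VV^\top\|_2\leq\|W-V\|_4\,(\|W\|_4+\|V\|_4)\leq\beta.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:smoothing}
Let $A:\R^N\to\cS^r$ be measurable with $0\preceq A\preceq I$. Let $0<s\leq1$ and $0<\varepsilon\leq\frac12$. Then there is a polynomial matrix $V$ of degree $O(s^{-2}\log^3\frac r\varepsilon)$ with $\|P_sA-VV^\top\|_2\leq\varepsilon$.
\end{theorem}

\begin{proof}
Let $\beta:=(\frac{\varepsilon}{10r})^2$, $m:=\lceil\log_2\frac1\beta\rceil$, $\tau:=\frac{s}{2m}$, and $A_0:=A$. For $0\leq j<m$, apply Lemma~\ref{lem:round} to $A_j+\beta I$ to obtain
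$$P_{2\tau}(A_j+\beta I)=W_jW_j^\top+A_{j+1}$$
and a polynomial matrix $V_j$. This is allowed because $0\preceq A_j\preceq(1+j\beta)I$ and $m\beta\leq2\sqrt\beta\leq1$. We have $\E\tr A_m\leq2^{-m}r+\beta r\leq2\beta r$, so $\|A_m\|_2^2\leq4\beta r$. Moreover,
$$P_sA=\sum_{j<m}P_{2\tau(m-1-j)}(W_jW_j^\top)+A_m-m\beta I.$$
Replace each $W_j$ by $V_j$ and drop the last two terms. By \eqref{eq:parseval}, the result has the form $VV^\top$ with $V$ of the stated degree. The error is at most $m\beta+2\sqrt{\beta r}+m\beta\sqrt r\leq\varepsilon$.
\end{proof}

\section{A distance kernel without small factorizations}

Throughout this section, $n$ is sufficiently large and
$$\delta:=n^{-1/250},\qquad s:=\delta^2,\qquad D:=\lfloor n^{1/9}\rfloor,\qquad\bar x:=x/\sqrt n.$$
For $\Theta=(\Theta_1,\dots,\Theta_n)$ with $\Theta_i\in(\R^n)^{\otimes4}$, we define a quartic map $G:\R^n\to\R^n$, a set, and a kernel by
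\begin{align*}
G(u)&:=n^{-1/2}\big(\ip{\Theta_i}{u^{\otimes4}}\big)_{i=1}^n,\\
X_\Theta&:=\{x\in\R^n:\|\bar x\|\leq2,\ \|G(\bar x)\|\geq\tfrac12\},\\
S_\Theta(x,y)&:=\|\bar x-\bar y\|^2+\|G(\bar x)+G(\bar y)\|^2-\delta.
\end{align*}
We call $\Theta$ \emph{good} if $\|\Theta\|\leq\kappa\sqrt n$ as a tensor of order five, and $X_\Theta$ has Gaussian measure at least $1-e^{-c_0n}$. For suitable absolute constants $\kappa\geq1$ and $c_0>0$, a standard Gaussian $\Theta$ is good with probability $1-e^{-\Omega(n)}$. Indeed, the first condition follows from a union bound over nets of five spheres. The second follows from chi-squared concentration and Markov's inequality, because $n\|G(\bar x)\|^2/\|\bar x\|^8$ has law $\chi_n^2$ for fixed $x\neq0$.

\subsection{From factorizations to sums of squares}

Let $\tilde S_\Theta$ be obtained by applying $P_s$ to $S_\Theta$ in both $x$ and $y$.

\begin{lemma}\label{lem:sos}
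There is an integer $\ell=O(\delta^{-7})$ with the following property. Suppose that $\Theta$ is good and that $S_\Theta$ has a factorization of size $r\leq e^{1/\delta}$ on $X_\Theta\times X_\Theta$. Then there are SOS polynomials $\sigma_0,\sigma_1,\sigma_2$ of degree at most $2\ell$ with
\begin{equation}\label{eq:sos}
\tilde S_\Theta(x,y)+\sigma_1(x)+\sigma_2(y)=\sigma_0(x,y),\qquad\E\sigma_1+\E\sigma_2\leq\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $S_\Theta(x,y)=\ip{A(x)}{B(y)}$ on $X_\Theta\times X_\Theta$, where $|S_\Theta|=O(1)$. We first rescale the factors (cf.\ \cite{BDP}). Compress them to the span of the ranges of the $A(x)$. A finite sum of the $A(x)$ is then positive definite, so the $B(y)$ are bounded. Next, compress to the span of the ranges of the $B(y)$. After a congruence, $I$ maximizes the determinant over their closed convex hull. Optimality gives $\tr B(y)\leq r$, and $\tr A(x)=\ip{A(x)}{I}=O(1)$.

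Replace each $A(x)$, and then each $B(y)$, by the matrix of least Frobenius norm that preserves the factorization. Only finitely many of the linear conditions are independent, so the factors become semialgebraic and hence measurable. Extend them by zero outside $X_\Theta$. Theorem~\ref{thm:smoothing}, after scaling, gives polynomial matrices $\Sigma_A=V_AV_A^\top$ and $\Sigma_B=V_BV_B^\top$ of degree $O(s^{-2}\log^3(rn))=O(\delta^{-7})$ with
$$\|P_sA-\Sigma_A\|_2\leq\frac1{nr^2},\qquad\|P_sB-\Sigma_B\|_2\leq\frac1{nr^2}.$$

Consider the polynomial $E(x,y):=\tilde S_\Theta(x,y)-\ip{\Sigma_A(x)}{\Sigma_B(y)}$ as an integral operator on $L^2$. A kernel $\ip{a(x)}{b(y)}$ has nuclear norm at most $\|a\|_2\|b\|_2$. The kernel $S_\Theta$ has this form with $\|a\|_4,\|b\|_4=O(1)$. Setting it to zero outside $X_\Theta\times X_\Theta$ thus changes it, and hence $\tilde S_\Theta$, by $e^{-\Omega(n)}$ in nuclear norm. Replacing $P_sA$ and $P_sB$ by $\Sigma_A$ and $\Sigma_B$ costs a further $O(1/n)$. So $E$ has a singular value decomposition
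$$E(x,y)=\sum_i\lambda_if_i(x)g_i(y),\qquad\lambda_i\geq0,\qquad\sum_i\lambda_i\leq\delta^2,$$
where $f_i,g_i$ are polynomials of degree $O(\delta^{-7})$ and unit $L^2$ norm. Take $\sigma_1:=\frac12\sum_i\lambda_if_i^2$, $\sigma_2:=\frac12\sum_i\lambda_ig_i^2$, and
$$\sigma_0:=\|V_A(x)^\top V_B(y)\|_F^2+\tfrac12\sum_i\lambda_i\big(f_i(x)+g_i(y)\big)^2.\qedhere$$
\end{proof}

\subsection{A planted distribution}

We now construct a distribution under which $G$ almost changes sign between two nearby points. Polynomials of low degree that see only one of the points cannot detect this.

\begin{lemma}\label{lem:planted}
There is a distribution of $(\Theta,x,y)$ with finite moments and expectation $\Ep$ such that:
\begin{enumerate}
\item[(a)] it is invariant under exchanging $x$ and $y$, and $x$ is standard Gaussian;
\item[(b)] $\Ep\big(\|\bar x-\bar y\|^2+\|G(\bar x)+G(\bar y)\|^2\big)=O(\delta^2)$;
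\item[(c)] $\Ep\,g(\Theta,x)\leq6\,\E\,g(\Theta,x)$ for every nonnegative polynomial $g$ of degree at most $D$ in $\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Choose a uniformly random orthonormal pair $v_0,v_1$, spanning a plane $\Pi$, and an independent $\varrho\sim\chi_n$. Let
$$z(a):=\sqrt{1-\delta^2}\,v_0+a\delta v_1,\qquad x:=\varrho z(1),\qquad y:=\varrho z(-1).$$
Given these, the $\Theta_i$ are independent and identically distributed. The component of $\Theta_i$ orthogonal to $\operatorname{Sym}^4\Pi$ is standard Gaussian. The component in $\operatorname{Sym}^4\Pi$ is independent of it, and is specified by the univariate quartic $\pi(a):=\ip{\Theta_i}{z(a)^{\otimes4}}$.

For a standard Gaussian tensor, we would have $\E\,\pi(a)\pi(a')=(1-\delta^2+\delta^2aa')^4$. At $a=1$, this gives
\begin{equation}\label{eq:jets}
\E\pi^2=1,\quad\E\pi\pi'=4\delta^2,\quad\E(\pi')^2=4\delta^2+12\delta^4,\quad\E\pi\pi''=12\delta^4.
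\end{equation}
Instead, we take $\pi:=\pi_o+\pi_e$, where the odd cubic $\pi_o$ and the even quartic $\pi_e$ are determined by
\begin{gather*}
\pi_o(1)=\sqrt{1-\delta^2}\,\xi_1,\qquad\pi_o'(1)=4\delta^2\pi_o(1),\\
\pi_e(1)=\delta\xi_2,\qquad\pi_e'(1)=4\delta^2\pi_e(1)+2\delta\sqrt{1-\delta^2}\,\xi_3,\\
\pi_e''(1)=\delta^{-1}\big(12\delta^4+3(1-4\delta^2)(1-\delta^2)\big)\xi_2,
\end{gather*}
with independent standard Gaussians $\xi_1,\xi_2,\xi_3$. The freedom to prescribe $\pi_e''(1)$ is where we need $G$ to have degree four rather than three. Since $\pi_o''(1)=3(\pi_o'(1)-\pi_o(1))$, the identities \eqref{eq:jets} still hold. The polynomials $\pi(a)$ and $\pi(-a)$ have the same law, which gives (a). Statement (b) follows from $\|z(1)-z(-1)\|=2\delta$ and $\pi(1)+\pi(-1)=2\delta\xi_2$.

\emph{The covariance.} Fix $x$ and let $\hat x:=z(1)$. Then
$$z(-1)=(1-2\delta^2)\hat x+2\delta\sqrt{1-\delta^2}\,b,$$
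where $b$ is a uniform unit vector in $x^\perp$. Write the covariance of $\Theta_i$ given $b$ as $I+\Delta_b$. The operator $\Delta_b$ is supported on $\operatorname{Sym}^4\Pi$. The normalized symmetrizations of $\hat x^{\otimes(4-j)}\otimes b^{\otimes j}$, $0\leq j\leq4$, form an orthonormal basis of this space. In this basis, $\Delta_b$ has a matrix $\Delta$ that depends only on $\delta$.

The coefficients of $\pi$ have standard deviation $O(\delta^{-1})$, and passing to an orthonormal basis costs a factor $O(\delta^{-4})$. By \eqref{eq:jets} and homogeneity, the function $(v,v')\mapsto\ip{\Delta_bv^{\otimes4}}{v'^{\otimes4}}$ on $\Pi\times\Pi$ vanishes at $(\hat x,\hat x)$ together with its first and second derivatives. Therefore,
\begin{equation}\label{eq:Delta}
\|\Delta\|_F=O(\delta^{-10}),\qquad\Delta_{jk}=0\quad\text{for }j+k\leq2.
\end{equation}

\emph{Low-degree moments.} Let $\mathcal L_k:=\sum_{|\alpha|=k}\Ep[h_\alpha(\Theta)\mid x]\,h_\alpha$, which vanishes for odd $k$. If $b'$ is an independent copy of $b$, then
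\begin{equation}\label{eq:det}
\|\mathcal L_{2j}\|_2^2=\E_{b,b'}\,[t^j]\det(I-t\Delta_b\Delta_{b'})^{-n/2},
\end{equation}
where $[t^j]$ extracts a coefficient. To see this, note that for small covariance perturbations, a Gaussian integral shows that the two densities relative to the standard Gaussian have inner product $\det(I-\Delta_b\Delta_{b'})^{-n/2}$. The mean of $h_\alpha$ is a homogeneous polynomial of degree $|\alpha|/2$ in the perturbation. Comparing homogeneous parts gives a polynomial identity, which then holds for all perturbations.

Let $\omega:=\ip{b}{b'}$. The inner products between the bases for $b$ and $b'$ form the matrix $Y:=\operatorname{diag}(1,\omega,\dots,\omega^4)$. By \eqref{eq:Delta}, for all $k\geq1$,
$$|\tr(\Delta_b\Delta_{b'})^k|=|\tr(\Delta Y)^{2k}|\leq\big\||Y|^{1/2}\Delta|Y|^{1/2}\big\|_F^{2k}\leq w^k,\qquad w:=|\omega|^3\|\Delta\|_F^2.$$
Expanding the logarithm of the determinant, the coefficient in \eqref{eq:det} is at most $[t^j](1-tw)^{-n/2}\leq(nw)^j$. On the sphere, $\E|\omega|^{3j}\leq(\frac{3j}{n-1})^{3j/2}$. For $2\leq2j\leq D$, inequality \eqref{eq:hyper} now gives
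$$\|\mathcal L_{2j}\|_{2D}^2\leq(2D)^{2j}\|\mathcal L_{2j}\|_2^2\leq\big(O(\delta^{-20}D^{7/2}n^{-1/2})\big)^j\leq4^{-j},$$
because $\frac{20}{250}+\frac7{18}<\frac12$. So $\mathcal L:=\sum_{k\leq D}\mathcal L_k$ satisfies $\|\mathcal L\|_{2D}\leq2$. With $x$ still fixed, H\"older's inequality and \eqref{eq:hyper} give
$$\Ep[g\mid x]=\E_\Theta[g\mathcal L]\leq2\|g\|_{\frac{2D}{2D-1}}\leq2\|g\|_1^{1-\frac1D}\|g\|_2^{\frac1D}\leq2e\|g\|_1.$$
Since $g\geq0$, averaging over $x$ proves (c).
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:kernel}
For every sufficiently large $n$, there is a good $\Theta$ such that $S_\Theta$ has no factorization of size at most $\exp(n^{1/250})$ on $X_\Theta\times X_\Theta$.
\end{theorem}

\begin{proof}
Suppose not. Let $\mathcal C$ be the semialgebraic set of all $\Theta$ with $\|\Theta\|\leq\kappa\sqrt n$ that admit a certificate \eqref{eq:sos} of degree at most $2\ell$. By Lemma~\ref{lem:sos}, its complement has measure $e^{-\Omega(n)}$. We smooth these certificates in $\Theta$, and then evaluate them under the planted distribution.

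For $\Theta\in\mathcal C$, choose semialgebraically a block-diagonal matrix $\Gamma(\Theta)\succeq0$ whose blocks are Gram matrices of $\sigma_0,\sigma_1,\sigma_2$ in the Hermite bases. Let $\Gamma:=0$ outside $\mathcal C$. By \eqref{eq:sos}, $\tr\Gamma=\E\sigma_0+\E\sigma_1+\E\sigma_2=O(1)$. Let $J:=n^{3\ell}$. The order of $\Gamma$ is at most $J$. By \eqref{eq:hyper}, changing $\Gamma$ by $\varepsilon$ in Frobenius norm changes the three polynomials by at most $J\varepsilon$ in total in $L^2$.

Theorem~\ref{thm:smoothing}, applied in the variable $\Theta$, gives a polynomial matrix $\Sigma(\Theta)\succeq0$ with $\|P_s\Gamma-\Sigma\|_2\leq J^{-3}$. Its degree is
$$O(s^{-2}\log^3J)=O(\delta^{-25}\log^3n)=O(n^{1/10}\log^3n)\leq D/2.$$
The diagonal blocks of $\Sigma$ define nonnegative polynomials $\hat\sigma_0(\Theta,x,y)$, $\hat\sigma_1(\Theta,x)$, and $\hat\sigma_2(\Theta,y)$, with $\E\hat\sigma_1+\E\hat\sigma_2\leq2\delta^2$. Let $\hat S$ be obtained by applying $P_s$ to $\tilde S_\Theta$ in $\Theta$, and let
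$$Z:=\hat S+\hat\sigma_1+\hat\sigma_2-\hat\sigma_0.$$
Multiply the identity in \eqref{eq:sos} by the indicator of $\mathcal C$ and apply $P_s$ in $\Theta$. Since $S_\Theta(x,y)$ has $L^4$ norm $O(1)$ as a function of $(\Theta,x,y)$, and $\log J=o(n)$, we obtain
$$\|Z\|_2\leq e^{-\Omega(n)}+J^{-2}\leq2J^{-2}.$$

We now take planted expectations, using Lemma~\ref{lem:planted} three times. First, $\Ep(\hat\sigma_1+\hat\sigma_2)\leq12\delta^2$.

Second, write $Z=\sum_\alpha Z_\alpha(\Theta,x)h_\alpha(y)$, with at most $J$ terms. Each $Z_\alpha^2$ has degree at most $D$ in $\Theta$, so
$$|\Ep Z|\leq\sum_\alpha(\Ep Z_\alpha^2)^{1/2}\leq\sqrt{6J}\,\|Z\|_2\leq\delta^2.$$

Third, let $v_\pm(\Theta,x):=(\bar x,\pm G(\bar x))$, and let primes denote the noisy copies of the variables in the definition of $P_s$. Then $\hat S+\delta$ is the conditional mean of $\|v_+(\Theta',x')-v_-(\Theta',y')\|^2$. Hence,
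$$\hat S+\delta\leq3\|v_+(\Theta,x)-v_-(\Theta,y)\|^2+3g(\Theta,x)+3g(\Theta,y),$$
where $g(\Theta,x)$ is the conditional mean of $\|v_+(\Theta',x')-v_+(\Theta,x)\|^2$. The polynomial $g$ is nonnegative and quadratic in $\Theta$. Since $v_+$ has total degree five,
$$\E g=2\,\E\ip{v_+}{v_+-P_sv_+}\leq10s\|v_+\|_2^2=O(\delta^2).$$
So $\Ep\hat S\leq O(\delta^2)-\delta$.

Together, these bounds give $0\leq\Ep\hat\sigma_0\leq O(\delta^2)-\delta$, which is false for large $n$.
\end{proof}

\section{Quintics and the threshold at order four}

Our second main result shows that Theorem~\ref{thm:quartic} has no analogue in degree five, even for approximations and even on balls that shrink with $n$.

\begin{theorem}\label{thm:quintic}
There is an absolute constant $\eta\in(0,1)$ such that, for every sufficiently large $n$, there is a quintic form $F$ on $\R^{2n}$ with $\|\nabla^5F\|\leq\frac1{20}$ and the following property. Let $p(z):=\|z\|^2+F(z)$ and $n^{-1/1000}\leq\rho\leq\eta$. If
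$$|\psi(z)-p(z)|\leq\eta\rho^5\quad\text{for all }z\in B[0,\rho],$$
then every semidefinite representation of $\psi$ has size at least $\frac12\exp(n^{1/250})$.
\end{theorem}

\begin{proof}
Take $\Theta$ from Theorem~\ref{thm:kernel}, and set
$$F(u,w):=\frac{\ip{w}{G(u)}}{2400\kappa},\qquad R:=2+16\kappa,\qquad\eta:=\frac1{48000\kappa R^5},\qquad\lambda:=\frac\rho R.$$
Then $\|\nabla^5F\|\leq\frac1{20}$, so
\begin{equation}\label{eq:F}
\|\nabla F(z)\|\leq\tfrac1{480}\|z\|^4,\qquad\|\nabla^2F(z)\|\leq\tfrac1{120}\|z\|^3.
\end{equation}
In particular, $p$ is convex on $B[0,1]$. For $x,y\in X_\Theta$, the points $z:=\lambda(\bar x,G(\bar x))$ and $z':=\lambda(\bar y,-G(\bar y))$ lie in $B[0,\rho]$ and satisfy
$$F(z)\geq5\eta\rho^5,\qquad F(z')\leq0,\qquad\|z'-z\|^2=\lambda^2(S_\Theta(x,y)+\delta).$$

Let $\mathcal K$ represent $\psi$ with size $r$. Intersect it with $B[0,\rho]\times\R$, which adds $2n+1$ to the size. For each $y$, choose $t_y\leq p(z')+2\eta\rho^5$ with $(z',t_y)\in\mathcal K$. The affine function
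$$l_x(h,t):=t-p(z)-\ip{\nabla p(z)}{h-z}+\eta\rho^5$$
is nonnegative on the intersection. Direct expansion gives
\begin{align*}
2\lambda^2S_\Theta(x,y)={}&l_x(z',t_y)+\big\|z'-z+\tfrac12\nabla F(z)\big\|^2\\
&+\big(p(z')+2\eta\rho^5-t_y-F(z')\big)\\
&+\big(F(z)-\tfrac14\|\nabla F(z)\|^2-3\eta\rho^5-2\lambda^2\delta\big).
\end{align*}
By Lemma~\ref{lem:gpt}, the first term has a factorization of size $r+2n+2$. The second is a nonnegative quadratic in $z'$, so it has one of size $2n+1$. The third is nonnegative and depends only on $y$. The fourth depends only on $x$. It is nonnegative because $\frac14\|\nabla F(z)\|^2\leq\rho^8\leq\eta\rho^5$ and $2\lambda^2\delta\leq\rho^6\leq\eta\rho^5$.

So $S_\Theta$ has a factorization of size $r+4n+5$ on $X_\Theta\times X_\Theta$, and Theorem~\ref{thm:kernel} applies.
\end{proof}

In Newton's method, in the methods of \cite{ACZ,Nesterov,SZ}, and in \eqref{eq:step}, the gradient of $f$ enters only the linear term of the model. Adding a linear function to $f$ thus adds the same function to the model. The next definition assumes nothing else about how the model is built.

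\begin{definition}\label{def:model}
Let $f$ be strongly convex, and let $x^*(g)$ minimize $f-\ip{g}{\cdot}$. A proper function $\psi:\R^n\to\R\cup\{\infty\}$ is a \emph{model of $f$ at $x$ of order $d$ with constant $M\geq1$} if, whenever $\|x-x^*(g)\|\leq1/M$, the function $\psi-\ip{g}{\cdot}$ has a minimizer $x^+(g)$ with
$$\|x^+(g)-x^*(g)\|\leq M\|x-x^*(g)\|^d.$$
The pair $(f,x)$ is \emph{normalized} if Assumption~\ref{ass} holds with $\mu=L=1$, and $\|\nabla^kf(x)\|\leq1$ for $3\leq k\leq d$.
\end{definition}

\begin{theorem}\label{thm:threshold}
Let $d\geq2$.
\begin{itemize}
\item If $d\leq4$, then every normalized pair on $\R^n$ has a model of order $d$ with constant $5$ that has a semidefinite representation of size $O(n^2)$.
\item If $d\geq5$ and $n$ is sufficiently large, then there is a normalized pair on $\R^{2n}$ for which no model of order $d$ with constant $M\leq n^{1/1100}$ has a semidefinite representation of size less than $\exp(n^{1/300})$.
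\end{itemize}
\end{theorem}

\begin{proof}
For $d\leq4$, take $K=1$ in \eqref{eq:step}, so that $\rho\geq\frac15$. Let $\psi$ be the restriction of $T_{x,d}$ to $B[x,\rho]$. Theorem~\ref{thm:quartic} gives the representation, and Theorem~\ref{thm:newton} applied to $f-\ip{g}{\cdot}$ gives the error bound.

For $d\geq5$, take $p$ from Theorem~\ref{thm:quintic}, and let
\begin{equation}\label{eq:sextic}
f(z):=p(z)+\tfrac1{720}\|z\|^6,\qquad x:=0.
\end{equation}
By \eqref{eq:F}, $\nabla^2f(z)\succeq(2+\frac1{120}(\|z\|^4-\|z\|^3))I\succeq I$. Since also $\|\nabla^6f\|=1$, the pair is normalized.

Let $\psi$ be a model with constant $M\leq n^{1/1100}$ and a representation of size $r$. By adding a constant, we may assume that its convex conjugate satisfies $\psi^*(0)=0=f^*(0)$. We have $\nabla f^*(g)=x^*(g)$ and $\|x^*(g)\|\leq\|g\|$. For $\|g\|\leq1/M$, the point $x^+(g)$ is therefore a subgradient of $\psi^*$ at $g$ within distance $M\|g\|^5$ of $\nabla f^*(g)$. Integrating from $0$ to $g$ gives
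$$|\psi^*(g)-f^*(g)|\leq\tfrac16M\|g\|^6.$$

Let $\rho:=n^{-1/1000}$, so that $M\rho\to0$, and define
$$\tilde\psi(z):=\inf_h\big(\psi(h)+3\rho\|z-h\|\big)=\sup_{\|g\|\leq3\rho}\big(\ip{g}{z}-\psi^*(g)\big).$$
The equality holds because the infimum is a finite convex function, and so equals its biconjugate. The function $\tilde\psi$ has a representation of size $r+2n+1$. On $B[0,\rho]$ we have $\|\nabla f\|\leq3\rho$, so $f$ is given by the same supremum with $f^*$ in place of $\psi^*$. Hence, for large $n$,
$$|\tilde\psi-p|\leq\tfrac16M(3\rho)^6+\tfrac1{720}\rho^6\leq\eta\rho^5\quad\text{on }B[0,\rho].$$
Theorem~\ref{thm:quintic} gives $r+2n+1\geq\frac12\exp(n^{1/250})$.
\end{proof}

\section{Scope of the results}

\subsection{SOS-convex models}

An SOS-convex polynomial of degree $2k$ on $\R^{2n}$ has a semidefinite representation of size at most $(2n+1)^k+1$ \cite{HN,Lasserre}. By Theorem~\ref{thm:threshold}, an SOS-convex model of \eqref{eq:sextic} of order $d\geq5$ has error constant $n^{\Omega(1)}$ or degree $n^{\Omega(1)}$. This applies to the method of \cite{ACZ,VK}, and no other regularizer of fixed degree can repair it.

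Taking $\rho=\eta$ in Theorem~\ref{thm:quintic} also shows that the strongly convex sextic \eqref{eq:sextic} has no approximation of polynomial size on the unit ball with the constant error $\eta^6/2$.

\subsection{What is not proved}

The lower bound concerns one SDP model in which the gradient enters linearly. It does not exclude methods that solve several subproblems per step. The hard polynomial is obtained at random, and we have not optimized the exponents. Theorem~\ref{thm:quartic} bounds the size of an SDP and makes no claim about bit complexity. Finally, its proof needs the margin $11K\rho^2$. We do not know whether every convex quartic has a semidefinite representation of polynomial size.

\end{document}
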